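# The Stability Range and Complexity of Amortized Variance Reduction under Random Reshuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The amortized variance-reduced gradient (AVRG) algorithm avoids the full-gradient pass of SVRG by reusing the gradients of the previous epoch. It competes with SVRG in experiments, but its known guarantees are no better than those of gradient descent. We establish two main results for $N$ smooth convex losses with condition number $\kappa$. First, we determine the stability range of AVRG up to constant factors. The range can be disconnected, and in the gap the algorithm can diverge even when all losses are identical. With the best step-size, the worst-case complexity is $\Theta(N\kappa\log(1/\epsilon))$ for $N\lesssim\kappa^2$ and drops to $O(N\log(1/\epsilon))$ for $N\gtrsim\kappa^2$. Second, multiplying the reused gradient by $1/4$ closes the gap at no cost and gives complexity $O((N+\sqrt N\kappa)\log(1/\epsilon))$. No constant multiplier improves the term $\sqrt N\kappa$. Both obstructions disappear for quadratic losses, where unmodified AVRG matches SVRG up to a logarithmic factor.

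## I. Introduction and Motivation

Under sampling with replacement, SVRG [2] and SAGA [3] minimize a strongly convex empirical risk with $O((N+\kappa)\log(1/\epsilon))$ gradient evaluations. SVRG pauses periodically to compute a full gradient, and SAGA stores $N$ gradients. Ying, Yuan and Sayed [1] observed that random reshuffling offers a way around both costs. An epoch visits each sample once, so the gradients computed along the way can replace the next full gradient. The resulting AVRG algorithm has constant storage and evaluates two gradients in every iteration, which suits decentralized implementations [7].

The analysis in [1] gives complexity $O(N\kappa^2\log(1/\epsilon))$. That work ends by noting that its stability ranges and rates look conservative next to its experiments. Later bounds for reshuffled SVRG [4] and Finito [5] reached the order $N\kappa\log(1/\epsilon)$ of gradient descent. Medyakov et al. [6] obtained the same order for the AVRG recursion, with step-sizes proportional to $1/N$. To our knowledge, this is the best bound for a reshuffled method with constant storage and no full gradients.

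For plain reshuffled stochastic gradient descent, the factor $1/N$ in the step-size was recently removed by Liu [8] and, up to a logarithm for the last iterate, by Chen and Zhang [9]. One may therefore expect it to be unnecessary for AVRG too.

Our first contribution shows that it is necessary unless $N\gtrsim\kappa^2$, and locates the whole stability range. Our second contribution is a damped version of AVRG that improves the $N\kappa$ bound by a factor of order $\min\{\sqrt N,\kappa\}$, together with a matching lower bound for every constant damping factor.

Three ideas are borrowed. Lemma 1 restates the swap coupling of [10], [11], [8]. Polygonal counterexamples, and the contrast between quadratic and general losses, are familiar from the heavy-ball method [12], [13]. A multiplier on the aggregate gradient also appears in DANE [14], where that gradient is exact.

We consider, for $N\ge2$,

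$$
w^\star=\arg\min_w\;J(w),\qquad J(w)=\frac1N\sum_{n=1}^NQ_n(w).\tag{1}
$$

**Assumption 1 (Loss functions).** Every $Q_n$ is convex with a $\delta$-Lipschitz gradient, and $J$ is $\nu$-strongly convex. We write $\kappa=\delta/\nu$.

The letters $c$ and $C$ denote positive absolute constants, small and large respectively, that may change from line to line. For a random vector, $\|X\|_{\rm r}=(\mathbb E\|X\|^2)^{1/2}$.

We use the following standard facts [16]. A convex $F$ with $\delta$-Lipschitz gradient satisfies

$$
\|\nabla F(w)-\nabla F(z)\|^2\le2\delta\,[F(z)-F(w)-\langle\nabla F(w),z-w\rangle].\tag{2}
$$

For $\mu\delta\le1$, the map $w\mapsto w-\mu\nabla F(w)$ is nonexpansive. It contracts by $1-\mu\nu$ if $F$ is $\nu$-strongly convex. The Moreau envelope $\Phi^\rho(w)=\min_z\{\Phi(z)+\|w-z\|^2/(2\rho)\}$ of a proper closed convex $\Phi$ is convex with $(1/\rho)$-Lipschitz gradient. Moreover, $b=\nabla\Phi^\rho(w)$ if and only if $b\in\partial\Phi(w-\rho b)$.

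## II. AVRG with Random Reshuffling

We list the algorithm with a damping factor $\theta\in(0,1]$. The algorithm of [1] is the case $\theta=1$.

---

**AVRG with damping factor $\theta$**

**Initialization:** $w_0^0=0$.

**Repeat** $t=0,1,2,\dots$ (epoch): draw a fresh uniform permutation $\sigma^t$ and set $g^{t+1}=0$.

**Repeat** $i=0,\dots,N-1$ (iteration), with $n=\sigma^t(i+1)$:

$$
w_{i+1}^t=w_i^t-\mu\big[\nabla Q_n(w_i^t)-\nabla Q_n(w_0^t)+\theta g^t\big],\tag{3}
$$

$$
g^{t+1}\leftarrow g^{t+1}+\tfrac1N\nabla Q_n(w_i^t).\tag{4}
$$

**End** of epoch: set $w_0^{t+1}=w_N^t$.

In epoch $0$, the last two terms in the bracket of (3) are omitted.

---

### A. Operation of the Algorithm

Let $h=\mu N$. For $t\ge1$, define

$$
p^t=\nabla J(w_0^t),\qquad e^t=g^t-p^t,\qquad y^t=p^t-\theta g^t=(1-\theta)p^t-\theta e^t .
$$

Within one epoch we drop the superscript $t$ and write $n_i=\sigma^t(i+1)$.

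**Observation 1:** An epoch $t\ge1$ is one reshuffled pass $w_{i+1}=w_i-\mu\nabla F_{n_i}(w_i)$ over losses $F_n$ with average $G$, where

$$
F_n(w)=Q_n(w)+\langle\theta g-\nabla Q_n(w_0),w\rangle,\qquad G(w)=J(w)-\langle y,w\rangle.\tag{5}
$$

We call $y$ the *tilt*. Every $F_n$ has gradient $\theta g$ at $w_0$. $\square$

**Observation 2:** Let $v^t=(w_0^t-w_N^t)/h$ and $u^t=\nabla G(w_N^t)$. Summing (3) gives

$$
g^{t+1}=y^t+v^t,\qquad p^{t+1}=y^t+u^t,\qquad e^{t+1}=v^t-u^t.\tag{6}
$$

Thus the next error is the average search direction minus the final gradient of $G$. $\square$

**Observation 3:** Suppose the losses are strongly convex, and fix any pair $(w,g)$. By adding linear terms to the losses and translating the origin, we can ensure that $(w_0^1,g^1)=(w,g)$ with probability at least $1/N!$, without changing the dynamics of later epochs.

To see this, put $w_0=w+hg$ and $w_N=w$. Since $\nabla Q_2$ is onto, there are $w_1,\dots,w_{N-1}$ with $\frac1N\sum_{i<N}\nabla Q_{i+1}(w_i)=g$. The vectors $c_{i+1}=(w_i-w_{i+1})/\mu-\nabla Q_{i+1}(w_i)$ sum to zero. Adding $\langle c_n,\cdot\rangle$ to $Q_n$ therefore affects neither $J$ nor the epochs $t\ge1$. Started at $w_0$, epoch $0$ follows the chosen path when $\sigma^0$ is the identity. $\square$

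We measure performance by the worst-case rate per epoch,

$$
\alpha_\theta(\mu)=\sup\ \limsup_{t\to\infty}\big(\mathbb E\|w_0^t-w^\star\|^2\big)^{1/t}.\tag{7}
$$

The supremum is over all problems, in any dimension, that satisfy Assumption 1 with the given $N,\delta,\nu$. A rate $1-\gamma$ with $\gamma\le1/2$ corresponds to a complexity of order $(N/\gamma)\log(1/\epsilon)$ as $\epsilon\to0$. Each of our upper bounds comes from an energy function that contracts in every epoch $t\ge1$.

### B. Properties of a Reshuffled Epoch

The next two lemmas concern one reshuffled pass, from a deterministic $w_0$, over arbitrary convex losses $F_n$ with $\delta$-Lipschitz gradients and average $G$. Assume $\mu\delta\le1/16$, and put

$$
a_i=\|\nabla G(w_i)\|_{\rm r},\qquad S=\max_{i<N}\|\nabla F_{n_i}(w_i)\|_{\rm r},\qquad\eta=\sqrt{\mu\delta}\,S .
$$

**Lemma 1 (Decoupling).** For each $i<N$ there is a path $(w_0',\dots,w_i')$ that has the law of $(w_0,\dots,w_i)$, is independent of $n_i$, and satisfies $\|w_j-w_j'\|_{\rm r}\le2\mu S$ for $j\le i$. The bound also holds with $S$ replaced by $\max_k\|\nabla F_{n_k}(w_k)-\nabla G(w_k)\|_{\rm r}$.

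**Proof:** See Appendix A. $\blacksquare$

By (6), AVRG feeds the gradient at the *last* iterate into the next epoch, so bounds on averaged iterates do not suffice. The next lemma shows that the gradient norm is nearly monotone, with no logarithmic loss.

**Lemma 2 (Near-monotone gradients).** For $i<N$,

$$
\big|\mathbb E[G(w_i)-G(w_{i+1})]-\mu a_i^2\big|\le7\mu\eta^2.\tag{8}
$$

For $0\le j\le i\le N$,

$$
\|w_i-w_j\|_{\rm r}\le\mu\sum_{k=j}^{i-1}\big(\min\{a_j,a_k\}+\eta\big)+3\mu S\sqrt{i-j},\tag{9}
$$

$$
a_i\le1.47\,a_j+C\eta.\tag{10}
$$

**Proof:** See Appendix B. $\blacksquare$

For the losses (5), the noise level $\eta$ can be eliminated. Let

$$
\beta=\mu\delta\kappa+\frac1{h\nu}.
$$

**Lemma 3 (One epoch of AVRG).** Condition on the past of an epoch $t\ge1$, so that $a_0=\theta\|g\|$.

1. If $h\delta\le1/8$, then $\|v-\theta g\|\le a_0/16$ and $\|u-\theta g\|\le a_0/8$ for every permutation.
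2. If $\mu\delta\sqrt N\le c$, there is a number $a\ge0$, determined by the past, such that
$$
\mathbb E[G(w_0)-G(w_N)]\ge\tfrac78ha^2,\qquad\|v\|_{\rm r}\le\tfrac98a,\qquad\|u\|_{\rm r}\le\tfrac32a.\tag{11}
$$
3. If $\beta\le c$, then $\|u\|_{\rm r}+\|v\|_{\rm r}\le C\sqrt\beta\,a_0$.

**Proof:** See Appendix C. $\blacksquare$

### C. Convergence Analysis

**Theorem 1 (Linear convergence of AVRG).** If $\mu\le1/(8N\delta)$, then $\alpha_1(\mu)\le1-h\nu/2$. If $\beta\le c$, then $\alpha_1(\mu)\le C\sqrt\beta<1$.

**Proof:** See Appendix D. $\blacksquare$

**Remark:** The first statement is essentially that of [6] and is included for completeness. The second covers step-sizes so large that one epoch nearly minimizes the tilted risk $G$.

### D. Divergence Analysis

We first record what scalar quadratics imply.

**Lemma 4 (Elementary lower bounds).** For all $\theta$ and $\mu$, we have $\alpha_\theta(\mu)\ge1-4h\nu$. If $\mu\delta\ge4/\theta$, then $\alpha_\theta(\mu)\ge2$.

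**Proof:** See Appendix E. $\blacksquare$

Non-quadratic losses produce two further instabilities. The first involves no randomness.

**Theorem 2 (Divergence without noise).** There are absolute constants $c$, $C$ and $r>1$ with the following property. Suppose $N\ge C$ and

$$
\frac C{N\delta}\le\mu\le\frac c{N\nu}.
$$

Then there are identical losses $Q_1=\dots=Q_N$ on $\mathbb R^3$ that satisfy Assumption 1 and on which AVRG with $\theta=1$ has $\|w_0^t-w^\star\|\ge r^t$ for all large $t$.

**Proof:** See Appendix F. $\blacksquare$

The ordering of the data plays no role in this example. It also applies to the initialization in [6], whose first epoch simply computes the exact gradient.

The second instability arises when the last iterate fluctuates across a sharp bend of the risk. The gradient $p^{t+1}$ is then far from $g^{t+1}$, although the iterate is close to the minimizer of $G$.

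**Theorem 3 (Divergence caused by noise).** For every $\theta\in(0,1]$ there is a constant $C_\theta$ such that $\alpha_\theta(\mu)>1$ whenever $\mu\delta\min\{\kappa,\sqrt N\}\ge C_\theta$. Dimension four suffices.

**Proof:** See Appendix G. $\blacksquare$

Together, these results determine the stability range. Below, an interval with reversed endpoints is empty.

**Corollary 1 (Stability range and complexity of AVRG).** We have

$$
\alpha_1(\mu)<1\quad\text{for}\quad\mu\in\Big(0,\frac1{8N\delta}\Big]\cup\Big[\frac C{N\nu},\frac{c\nu}{\delta^2}\Big],
$$

$$
\alpha_1(\mu)>1\quad\text{for}\quad\mu\notin\Big(0,\frac C{N\delta}\Big]\cup\Big[\frac c{N\nu},\frac{C\nu}{\delta^2}\Big].
$$

If $N\le c\kappa^2$, then $\inf_\mu\alpha_1(\mu)=1-\Theta(1/\kappa)$. If $N\ge C\kappa^2$, the step-size $\mu=1/(\delta\sqrt N)$ gives $\alpha_1(\mu)=O((\kappa^2/N)^{1/4})$.

**Proof:** The first line and the last claim follow from Theorem 1.

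For the second line, we have $h\delta>C$. If $N$ is below the threshold of Theorem 2, then $\mu\delta$ is large and Theorem 3 applies. Otherwise, Theorem 2 applies when $h\nu<c$. In the remaining case, $\mu\delta\kappa>C$ and $(\mu\delta)^2N=h\nu\cdot\mu\delta\kappa\ge cC$, so Theorem 3 applies for large $C$.

When $N/\kappa^2$ is small, the second interval is empty and stability forces $h\nu\le C/\kappa$. Lemma 4 and Theorem 1 then give the two bounds on the best rate. $\blacksquare$

**Remark:** For $N\ll\kappa^2$, no tuning makes AVRG faster in order than gradient descent in the worst case. For $N\gg\kappa^2\gg1$, *reducing* a safe step-size can make it unstable.

## III. Damped AVRG Learning

### A. Useful Properties

Choosing $\theta<1$ leaves the storage and the work per iteration unchanged. It is not a reduction of the step-size, because the gradient difference in (3) is not scaled.

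Its effect appears in the descent inequality. Convexity gives $G(w_0)-G(w_N)\le h\theta\langle g,v\rangle$. Since $y=(1-\theta)g-e$, it follows that

$$
J(w_N)-J(w_0)=G(w_N)-G(w_0)-h\langle y,v\rangle\le-\frac1\theta\big[G(w_0)-G(w_N)\big]+h\langle e,v\rangle.\tag{12}
$$

Progress on the tilted risk is thus multiplied by $1/\theta$. By (6) and (11), the same progress controls the next error, with a constant that does not depend on $\theta$. The value $\theta=1/4$ makes the progress outweigh the error.

### B. Convergence Analysis

**Theorem 4 (Linear convergence of damped AVRG).** If $\mu\delta\min\{\kappa,\sqrt N\}\le c$, then

$$
\alpha_{1/4}(\mu)\le1-\frac{\min\{1,\mu N\nu\}}{400}.
$$

In particular, $\mu=c/(\delta\sqrt N)$ gives complexity $O((N+\sqrt N\kappa)\log(1/\epsilon))$, without knowledge of $\nu$.

**Proof:** See Appendix H. $\blacksquare$

By Theorem 3, this range of step-sizes is sharp up to a constant. So is the resulting rate.

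**Corollary 2 (Optimality among damping factors).** For every $\theta\in(0,1]$ and $N\le\kappa^2$,

$$
\inf_\mu\alpha_\theta(\mu)\ge1-4C_\theta\sqrt N/\kappa .
$$

**Proof:** Either Theorem 3 applies, or $h\nu\le C_\theta\sqrt N/\kappa$ and Lemma 4 applies. $\blacksquare$

## IV. Quadratic Losses

Both counterexamples rely on abrupt changes of curvature. When the curvature is constant, unmodified AVRG has nearly the guarantee of SVRG, in line with the favorable behavior reported in [1].

**Theorem 5 (AVRG on quadratic losses).** Suppose that every $Q_n$ is quadratic, $\theta=1$, and $\mu\delta\ln N\le c$. Then

$$
\mathbb E\|w_0^t-w^\star\|^2=O(\alpha^t),\qquad\alpha=1-\frac{\min\{1,\mu N\nu\}}{16}.
$$

**Proof:** See Appendix I. $\blacksquare$

**Table I.** Gradient evaluations divided by $\log(1/\epsilon)$, for $N\le c\kappa^2$.

| Method | Storage | Full-gradient pass | Complexity |
|---|---|---|---|
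| SVRG, with replacement [2] | $O(1)$ | Yes | $O(N+\kappa)$ |
| SAGA, with replacement [3] | $O(N)$ | No | $O(N+\kappa)$ |
| AVRG [1] | $O(1)$ | No | $O(N\kappa^2)$ |
| AVRG [6] | $O(1)$ | No | $O(N\kappa)$ |
| AVRG (Corollary 1) | $O(1)$ | No | $\Theta(N\kappa)$ |
| Damped AVRG (Theorem 4, Corollary 2) | $O(1)$ | No | $\Theta(\sqrt N\kappa)$ |
| AVRG on quadratics (Theorem 5) | $O(1)$ | No | $O(N+\kappa\log N)$ |

## V. Discussion and Future Work

Reusing the gradients of the previous epoch has a real worst-case cost. For AVRG with a constant step-size and any constant damping factor, the best achievable complexity has order $\sqrt N\kappa$ when $N\lesssim\kappa^2$. Without damping it has order $N\kappa$.

The constants in our counterexamples are large and have not been optimized. Theorem 3 proves mean-square divergence through rare events, and does not assert almost-sure divergence. It remains open whether step-sizes that vary within an epoch can improve on $\sqrt N\kappa$. Another natural question is whether damping gives the same gain in the decentralized setting of [7].

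## Appendix A: Proof of Lemma 1

Draw $k$ uniformly from $\{0,\dots,N-1\}$, independently of the permutation, and exchange positions $k$ and $i$. The new permutation $n'$ is uniform and independent of $k$. Hence $n_i=n'_k$ is uniform and independent of $n'$. Let $w'$ be the path generated by $n'$.

Fix $j\le i$. If $k\ge j$, then $w_j'=w_j$. Otherwise only update $k$ differs, and nonexpansiveness gives

$$
\|w_j-w_j'\|\le\mu\|\nabla F_{n_k}(w_k)-\nabla F_{n_i}(w_k)\|.
$$

The pairs $(w_k,n_k)$ and $(w_k,n_i)$ have the same law, so the bound follows from the triangle inequality. For the second version, subtract $\nabla G(w_k)$ from both gradients. $\blacksquare$

## Appendix B: Proof of Lemma 2

*Proof of (8).* Take the path of Lemma 1. By independence,

$$
\mathbb E\langle\nabla G(w_i'),\nabla F_{n_i}(w_i')\rangle=a_i^2,\qquad a_i\le\|\nabla F_{n_i}(w_i')\|_{\rm r}\le2S.
$$

Replacing $w_i'$ by $w_i$ changes this expectation by at most $2\mu\delta S(S+a_i)\le6\eta^2$. The second-order remainder of $G$ contributes at most $\mu\eta^2/2$. This proves (8).

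*Proof of (9).* Let $d_k=\|w_k-w_j\|_{\rm r}$. Lemma 1 at time $k$ gives

$$
\mathbb E\langle\nabla F_{n_k}(w_k),w_k-w_j\rangle\ge\mathbb E\langle\nabla G(w_k),w_k-w_j\rangle-4\mu S^2-2\mu\delta Sd_k .
$$

By Cauchy–Schwarz and monotonicity of $\nabla G$, the first term on the right is at least $-\min\{a_j,a_k\}d_k$. Also $2\mu\delta S\le\eta$. Therefore

$$
d_{k+1}^2\le\big(d_k+\mu\min\{a_j,a_k\}+\mu\eta\big)^2+9\mu^2S^2,
$$

and (9) follows by induction.

*Proof of (10).* Let $\ell=\lfloor1/(8\mu\delta)\rfloor$, so that $S/\sqrt\ell\le4\eta$. For $m\le\ell$ and $j+m\le N$, inequality (9) yields

$$
\|w_{j+m}-w_j\|_{\rm r}\le\mu\ell(a_j+13\eta),\qquad|a_{j+m}-a_j|\le a_j/8+2\eta.\tag{13}
$$

This settles the case $i-j\le\ell$.

Otherwise put $k=i-\ell$. From the first $i$ updates, delete those numbered $j,\dots,j+\ell-1$, and call the resulting point $\hat w$. By exchangeability, $\hat w$ has the law of $w_k$. By nonexpansiveness, $\|\hat w-w_i\|\le\|w_j-w_{j+\ell}\|$. Convexity now gives

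$$
\mathbb E[G(w_k)-G(w_i)]\le\mathbb E\langle\nabla G(\hat w),\hat w-w_i\rangle\le\mu\ell\,a_k(a_j+13\eta).
$$

By (8), and by (13) applied at $k$, the left side is at least $\mu\ell[(\frac78a_k-2\eta)_+^2-7\eta^2]$. Hence $a_k\le\frac{64}{49}a_j+C\eta$. A final use of (13) gives $a_i\le\frac{72}{49}a_j+C\eta$, and $72/49<1.47$. $\blacksquare$

## Appendix C: Proof of Lemma 3

*Part 1.* Every update maps $w_0$ to $w_0-\mu\theta g$. Nonexpansiveness gives $\|w_i-w_0\|\le\mu ia_0$. Both bounds follow from the Lipschitz condition, since $v=\frac1N\sum_i\nabla F_{n_i}(w_i)$. We also get $\|v\|\le a_0$.

*Part 2.* If $h\delta\le1/8$, take $a=a_0$. Part 1 bounds $u$ and $v$, and

$$
G(w_0)-G(w_N)\ge h\langle\theta g,v\rangle-\tfrac12h^2\delta\|v\|^2\ge\tfrac78ha_0^2 .
$$

If $h\delta>1/8$, take $a^2=\frac1N\sum_{i<N}a_i^2$. Now $\ell\le N$ and $S/\sqrt N\le3\eta$. For $1\le i\le N$, Lemma 2 gives

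$$
\|w_i-w_0\|_{\rm r}\le\mu\sqrt{iN}\,(a+10\eta),\qquad a_i\le1.47\sqrt{N/i}\;a+C\eta.\tag{14}
$$

The second bound uses the index $j<i$ that minimizes $a_j$. Combining (14) with (8), we get

$$
B_i:=\mathbb E\big[G(w_0)-G(w_i)-\langle\nabla G(w_i),w_0-w_i\rangle\big]\le Ch(a+\eta)^2 .
$$

Lemma 1 and (2) imply

$$
\|\nabla F_{n_i}(w_i)\|_{\rm r}\le a_0+\sqrt{2\delta B_i}+2\mu\delta S .
$$

By (13), $\frac78a_0-2\eta\le\min_{m<\ell}a_m\le4\sqrt{h\delta}\,a$. Hence $S\le C\sqrt{h\delta}\,(a+\eta)$, that is,

$$
\eta\le C\mu\delta\sqrt N\,(a+\eta).
$$

By the choice of $c$, we can therefore make $\eta$ as small a multiple of $a$ as we wish. Summing (8), and taking $i=N$ in (14), gives (11).

*Part 3.* For fixed $w$, inequality (2) and strong convexity give

$$
\frac1N\sum_n\|\nabla F_n(w)-\theta g\|^2\le\delta\langle\nabla G(w)-\theta g,w-w_0\rangle\le\kappa\|\nabla G(w)-\theta g\|^2 .
$$

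Let $A=\max_{i\le N}a_i$. Lemma 1 yields $S\le3\sqrt\kappa A+2\mu\delta S$, so $\eta\le4\sqrt\beta A$. For small $\beta$, inequality (10) with $j=0$ gives $A\le2a_0$.

Sum (8) and use $G(w_0)-\min G\le a_0^2/(2\nu)$. This gives

$$
\min_{j<N}a_j^2\le\frac{a_0^2}{2h\nu}+7\eta^2\le C\beta a_0^2 .
$$

By (10), $\|u\|_{\rm r}=a_N\le C\sqrt\beta a_0$. Finally, strong convexity gives $\|v\|_{\rm r}\le(a_0+a_N)/(h\nu)\le3\beta a_0$. $\blacksquare$

## Appendix D: Proof of Theorem 1

Let $h\delta\le1/8$. Part 1 of Lemma 3 gives $\|e^{t+1}\|\le\frac3{16}\|g\|$ and $\|v-p\|\le\|e\|+\frac1{16}\|g\|$. Smoothness gives

$$
J(w_N)\le J(w_0)-\tfrac h2\|p\|^2+\tfrac h2\|v-p\|^2 .
$$

Put $V_t=J(w_0^t)-J(w^\star)+2h\|e^t\|^2$. Using $g=p+e$ and $\|p\|^2\ge2\nu(J(w_0)-J(w^\star))$, we obtain

$$
V_{t+1}-V_t\le-\tfrac h2\|p\|^2-h\|e\|^2+\tfrac{19h}{256}\|g\|^2\le-\tfrac h4\|p\|^2-\tfrac{3h}4\|e\|^2\le-\tfrac{h\nu}2V_t .
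$$

Now let $\beta\le c$. Put $P_t=\|p^t\|_{\rm r}$ and $E_t=\|e^t\|_{\rm r}$, with unconditional expectations. For any $\theta$, (6) and Part 3 of Lemma 3 give

$$
P_{t+1}\le(1-\theta)P_t+\theta E_t+C\sqrt\beta\,(P_t+E_t),\qquad E_{t+1}\le C\sqrt\beta\,(P_t+E_t).\tag{15}
$$

For $\theta=1$, the quantity $P_t+\beta^{-1/4}E_t$ contracts by $C\beta^{1/4}$. The claim follows from $\|w_0^t-w^\star\|_{\rm r}\le P_t/\nu$. $\blacksquare$

## Appendix E: Proof of Lemma 4

Take $Q_n(w)=\frac\lambda2(w+1)^2$ on $\mathbb R$. With $A=(1-\mu\lambda)^N$ and $B=(1-A)/(h\lambda)$, relation (6) becomes

$$
p^{t+1}=p^t-\theta(1-A)g^t,\qquad g^{t+1}=p^t-\theta(1-B)g^t .
$$

Let $\lambda=\nu$. We may assume $h\nu\le1/4$, and then $1-h\nu\le A\le B\le1$. Starting from $(p^1,g^1)=\nu(A,B)$, induction gives $0<g^t\le2p^t$ and $p^{t+1}\ge(1-2h\nu)p^t$. This proves the first claim.

Let $\lambda=\delta$ and $\mu\delta\ge4/\theta$. Then $|A|\ge\mu\delta-1$ and $|B|\le(1+|A|)/4$. The determinant $\theta(B-A)$ of the recursion has modulus at least $\theta\mu\delta/2\ge2$. Some initial state therefore grows at rate at least $\sqrt2$. So does its component $p^t$, because $g^t=(p^t-p^{t+1})/(\theta(1-A))$. Observation 3 reaches this state with positive probability. $\blacksquare$

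## Appendix F: Proof of Theorem 2

Notation introduced in this appendix is local to it. Multiplying the losses by $h$, we may take $\mu=1/N$. It suffices to find absolute constants $\rho>0$ and $r>1$ such that, for every $N\ge1/\rho$, the iterates grow like $r^t$ on some $\rho$-strongly convex $J$ with $(\rho+1/\rho)$-Lipschitz gradient. The starting point is free, by translation.

Number the epochs from $-1$ and the iterations by one index $k\ge-N$. For identical losses, AVRG reads

$$
w_{k+1}=w_k-\tfrac1N\big(\nabla J(w_k)+e^{\lfloor k/N\rfloor}\big),\qquad
e^t=\frac1N\sum_{k=(t-1)N}^{tN-1}\nabla J(w_k)-\nabla J(w_{tN}),\tag{16}
$$

with $e^{-1}=0$. We first prescribe the gradients, and then find a risk that produces them.

### Step 1: Realizing prescribed gradients

A *schedule* consists of a point $x(-1)$ and a step function $q(s)$ on $[-1,\infty)$. The function equals $q_j$ on $I_j=[s_j,s_{j+1})$, where $s_0=-1$. Define $e_{-1}=0$ and

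$$
e_t=\int_{t-1}^tq(s)\,ds-q(t),\qquad\dot x(s)=-q(s)-e_{\lfloor s\rfloor},\qquad D_j(s)=\int_{s_j}^s\langle q-q_j,\dot x\rangle .
$$

Write $d_j=q_j-q_{j-1}$.

**Lemma 5 (Realization).** Suppose that, for some $r>1$ and $c_0>0$:

- **(R1)** $\|q(s)\|\le r^s/c_0$, $c_0\le|I_j|\le1$, and each $s_j$ with $j\ge1$ is at distance at least $c_0$ from the integers.
- **(R2)** $\langle d_j,\dot x(s)\rangle\ge c_0r^{2s}$ on $I_{j-1}\cup I_j$.
- **(R3)** $D_j(s)\ge c_0r^{2\max\{s,s_j\}}$ for $s\in I_i$ with $|i-j|\ge2$.

Then, for all small $\rho$ and all $N\ge1/\rho$, there is a $\rho$-strongly convex $J$ with $(\rho+1/\rho)$-Lipschitz gradient for which (16) gives $w_k=x(k/N)+O(\rho r^{k/N})$. The constants depend only on the schedule.

**Proof:** Let $k_j=\lceil Ns_j\rceil$. Run (16) from $x(-1)$ with $\nabla J(w_k)$ replaced by $\hat q_k+\rho w_k$. Here $\hat q_k=q_0$ for $k/N\in I_0$. For $k/N\in I_j$ with $j\ge1$, set

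$$
\hat q_k=q_{j-1}+\vartheta_kd_j,\qquad\vartheta_k=\text{the projection of }\frac{\langle d_j,w_k-w_{k_j}\rangle}{\rho\|d_j\|^2}\text{ onto }[0,1].
$$

Assume inductively that $w_k-x(k/N)$ and $e^t-e_t$ have so far been bounded by $\sqrt\rho\,r^{k/N}$ and $\sqrt\rho\,r^t$. After $s_j$, and until the next integer time, $N(w_{k+1}-w_k)$ is within $O(\sqrt\rho\,r^{s_j})$ of a convex combination of the two one-sided velocities at $s_j$. Whenever $\vartheta_k=1$, it is equally close to $\dot x(k/N)$.

By (R2), $\langle d_j,w_k\rangle$ therefore increases at a rate of order $r^{2s_j}$. So $\vartheta_k$ reaches $1$ within time $O(\rho)$ and stays there throughout $I_j$. Thus $\hat q_k=q(k/N)$ outside an $O(\rho)$ fraction of each epoch, and in particular at integer times. It follows that $e^t=e_t+O(\rho r^t)$. Summing a geometric series gives $w_k=x(k/N)+O(\rho r^{k/N})$. This closes the induction for small $\rho$.

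Define affine functions $\ell_j$ with slope $q_j$ by setting $\ell_0(0)=0$ and requiring $\ell_j=\ell_{j-1}$ at $w_{k_j}-\rho q_{j-1}$. For $k/N\in I_j$, put $z_k=w_k-\rho\hat q_k$. We compare the $\ell_i$ at $z_k$.

- For $i=j-1$, we have $(\ell_j-\ell_{j-1})(z_k)=\langle d_j,w_k-w_{k_j}\rangle-\rho\vartheta_k\|d_j\|^2\ge0$, with equality if $\vartheta_k<1$.
- For $i=j+1$, we have $(\ell_j-\ell_{j+1})(z_k)=\langle d_{j+1},w_{k_{j+1}}-w_k\rangle-\rho\langle d_{j+1},q_j-\hat q_k\rangle$. If $\hat q_k=q_j$, this is nonnegative by (R2), applied to each remaining step. Otherwise $k/N=s_j+O(\rho)$, and it is at least $(c_0^2-O(\rho))r^{2s_j}>0$.
- For $i\le j-2$, we have $(\ell_j-\ell_i)(z_k)=\sum_{m=i+1}^j\langle d_m,z_k-w_{k_m}+\rho q_{m-1}\rangle$, while $D_i(s)=\sum_{m=i+1}^j\langle d_m,x(s)-x(s_m)\rangle$ on $I_j$. For $i\ge j+2$, both sums run from $j+1$ to $i$ and change sign. In either case $(\ell_j-\ell_i)(z_k)=D_i(k/N)+O(\rho r^{2\max\{s_i,k/N\}})$, which is positive by (R3).

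Hence $\Phi=\sup_i\ell_i$ is proper, closed and convex, and $\hat q_k\in\partial\Phi(z_k)$. Therefore $\nabla\Phi^\rho(w_k)=\hat q_k$. Take $J=\Phi^\rho+\frac\rho2\|\cdot\|^2$. $\blacksquare$

### Step 2: A hexagon in the plane

Identify $\mathbb R^2$ with $\mathbb C$, let $\omega=\exp(\mathrm i\pi/3)$, and set

$$
a_0=\tfrac34(1+\omega),\quad v=1-\omega,\quad g=\bar\omega a_0,\quad e=v-a_0,\quad u=v-\omega e,\quad u'=\omega a_0+e .
$$

Direct computation gives $u=(-2+\mathrm i\sqrt3)/4\ne u'$, $\operatorname{Re}e=-5/8$, $|v|=1$, and

$$
|u|^2=|u'|^2=\tfrac7{16},\quad|e|^2=\tfrac{43}{16},\quad|g|^2=\tfrac{27}{16},\quad\langle a_0,v\rangle=0,\quad\langle g,v\rangle=\tfrac98,\quad\langle g,e\rangle=\tfrac9{32}.
$$

Join $\frac34v$ to $u$ by the counterclockwise spiral $\frac34v\exp((\mathrm i-\lambda)\psi)$, where $0\le\psi\le\arg u+\pi/3$. This determines $\lambda\in(0,1)$. Let $u_0=v$, and let $u_1=\frac34v,\dots,u_m=u$ be points of the spiral at equal angles. Their moduli decrease strictly. For a large fixed $m$,

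$$
\langle u_{j-1}-u_j,u_j\rangle>0\quad(1\le j\le m),\qquad\langle u_{m-1}-u_m,a_0\rangle>0.\tag{17}
$$

The first inequality holds because $\exp(\lambda\psi)\cos\psi>1$ for small $\psi>0$. The second holds because $\langle(\mathrm i-\lambda)u,a_0\rangle=(9\lambda-15\sqrt3)/32<0$.

Put $a_j=u_j-e$, which agrees with the definition of $a_0$. For $j\ge1$,

$$
\langle a_j,\omega-1\rangle=1-\langle u_j,v\rangle>0,\qquad\langle a_j,\omega-\omega^2\rangle=\operatorname{Re}u_j+\tfrac58\ge\tfrac58-\tfrac3{2\sqrt7}>0 .
$$

So $\langle a_j,\omega^n\rangle$ is largest exactly when $n\equiv1\pmod6$. For $j=0$ it is largest exactly when $n\equiv0$ or $1$.

### Step 3: Lifting to an expanding helix

For large $Z$, let $r=1+Z^{-4}$. Define $T(\xi,z)=r(\omega\xi,z)$ on $\mathbb C\times\mathbb R$, and $X_n=T^n(1,Z)$ for $n\in\mathbb Z$. Put

$$
\phi=\frac{\langle X_0-X_1,X_0\rangle}{1+r^{-2}},
$$

which tends to $1/4$ as $Z\to\infty$. We define vectors $A_j$, each tending to $(a_j,0)$, as follows.

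- $A_0$ has planar part $a_0-\phi(r+r^{-1}-2)v$. Its last coordinate is fixed by $\langle A_0,X_0\rangle=2\phi$. Then $\langle A_0,X_1\rangle=\phi(1+r^2)$.
- For $1\le j<m$, $A_j$ has planar part $a_j$. Its last coordinate is fixed by $\langle A_j,X_1\rangle=2\phi r^2$.
- $A_m=A_0+TA_0-(X_1-X_2)$. By the choice of $\phi$, it also satisfies $\langle A_m,X_1\rangle=2\phi r^2$.

Consider the convexity gaps obtained by assigning the value $\phi r^{2n}$ to $X_n$:

$$
\Gamma_j(n)=\phi r^{2n}-\phi r^2-\langle A_j,X_n-X_1\rangle .
$$

The sequence $r^{-n}\langle A_j,X_n\rangle$ has period six. For large $Z$, Step 2 therefore gives

$$
\Gamma_j(n)\ge\begin{cases}\phi(r^n-r)^2,&j\ge1,\\ \phi(r^n-1)^2,&j=0,\ n\not\equiv1\pmod 6,\\ \phi(r^n-r)(r^n-r^{-1}),&j=0,\ n\equiv1\pmod 6.\end{cases}\tag{18}
$$

We have $\Gamma_j(1)=\Gamma_0(0)=0$. In every other case, $\Gamma_j(n)$ is at least a fixed positive multiple of $r^{2\max\{n,0\}}$.

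### Step 4: The schedule

Fix $Z$ large, and then $\varepsilon>0$ small. In each epoch $t\ge0$, let $q$ first retain its previous value for time $\varepsilon^m$. It then equals $T^tA_0$ on a *long* interval. The epoch ends with the values $T^tA_1,\dots,T^tA_m$, held for times $\varepsilon,\varepsilon^2,\dots,\varepsilon^m$.

For epoch $-1$, put $B=(9g,-100)$ and $\hat A=T^{-1}A_0+B$. Let $q=\hat A$ for time $1-\varepsilon^m$, and then $q=T^{-1}A_m+B$. Start from $x(-1)=X_0+\hat A$.

Condition (R1) holds. By the definition of $A_m$, for $t\ge0$,

$$
e_t=T^t(X_0-X_1-A_0)+O(\varepsilon r^t),\qquad x(t)=X_t+O(\varepsilon r^t),\qquad\int_0^t\langle q,\dot x\rangle=\phi(r^{2t}-1)+O(\varepsilon r^{2t}).\tag{19}
$$

*Verification of (R2).* Undo the power of $T$, and let $\varepsilon\to0$ and then $Z\to\infty$. In this limit $\hat A=(10g,-100)$, and only the following cases occur.

| Jump | $-d_j$ | Values of $-\dot x$ on the two adjacent intervals |
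|---|---|---|
| $A_{j-1}\to A_j$ | $u_{j-1}-u_j$ | $u_{j-1}$, $u_j$, and also $a_0$ if $j=m$ |
| $A_m\to TA_0$ | $u-u'=\omega(g-v)$ | $u$, $\omega g$, $\omega v$ |
| first jump | $e$ | $\hat A$, $\hat A-e$ |
| second jump | $\hat A-v$ | $\hat A-e$, $\hat A$, $v$ |

In each row, all inner products of the middle entry with the last entries are positive. The first row is (17). The second follows from $|u|=|u'|$, $u\ne u'$ and $\langle g-v,v\rangle=1/8$. In the third row the products are $90/32$ and $4/32$. In the fourth, the first two exceed $9000$ and the last is $82/8$. Hence (R2) holds, with a constant independent of $\varepsilon$.

*Verification of (R3).* Let $I$ be an interval carrying $T^tA_j$, and let $D$ be its gap function. By (19), for integers $n\ge0$,

$$
D(n)=r^{2t}\Gamma_j(n-t)+O(\varepsilon r^{2\max\{n,t\}}).
$$

For the first two intervals, the same formula holds with $t=-1$ and the extra term $-\langle B,X_n-X_0\rangle$. This term is at least $(r^n-1)(100Z-9\operatorname{Re}g)\ge0$.

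For $t\ge0$ we also need the time $-1$. We have $\|\hat A\|^2\ge10^4$ and $\langle T^tA_j,\hat A\rangle\le36r^t$. By (18), $r^{2t}\Gamma_j(-t)\ge\phi(r^{2t}-3r^t)$. Thus

$$
D(-1)=D(0)+\langle\hat A-T^tA_j,\hat A\rangle+O(\varepsilon r^t)\ge\tfrac15r^{2t}-37r^t+10^4-O(\varepsilon r^{2t})\ge\tfrac1{10}r^{2t}.
$$

Call the closure of the union of the short intervals around an integer a *cluster*. For small $\varepsilon$, the preceding estimates give the bound in (R3) at time $-1$, where it is required, and on every cluster that does not touch $I$.

Consider a cluster that touches $I$. Moving forward from $I$ into the cluster, (R2) shows that $D$ gains an amount of order $|I'|r^{2t}$ over the next interval $I'$. The rest of the cluster has length $O(\varepsilon|I'|)$, so it cannot cancel this gain.

Moving backward from $I$, the function $D$ increases over the preceding interval, again by (R2). It keeps increasing through the rest of the cluster. Indeed, on an interval carrying $A_i$, the normalized value of $-\dot D$ tends to $\langle u_i-\tilde u,u_i\rangle$. Here $\tilde u$ is either $u'$ or some $u_j$ with $j>i$, so $|\tilde u|<|u_i|$.

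Finally, $D$ is affine on each long interval, so the bounds at its endpoints extend to its interior. This proves (R3).

Lemma 5 now gives $\|w_{tN}\|\ge\frac12Zr^t$ for small $\rho$. All parameters are absolute constants, so the theorem follows. $\blacksquare$

## Appendix G: Proof of Theorem 3

By Lemma 4, we may assume $\mu\delta\le4/\theta$. Constants in this appendix depend only on $\theta$.

### Step 1: An ideal chain for the tilt

Let $m_1=(0,1)$, $m_2=(-1,-\varepsilon)$ and $m_3=(1,-\varepsilon)$, so that $2\varepsilon m_1+m_2+m_3=0$. Every $y\in\mathbb R^2$ has a unique representation $\sum_j\lambda_jm_j$ with $\min_j\lambda_j=0$. Put $R(y)=\sum_j\lambda_j$. We say that $y$ is in *sector* $\{j,k\}$ if $\lambda_j,\lambda_k>0$.

Let $\gamma(x)=\max_j\langle m_j,x\rangle$ and $\Phi=\gamma^2/2$. Let $z_{jk}$ solve $\langle m_j,z\rangle=\langle m_k,z\rangle=1$. For the third index $l$, we have $\langle m_l,z_{jk}\rangle<0$.

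The ideal chain moves from $y$ to $R(y)m_k-\theta y$ with probability $\lambda_k/R(y)$. This move takes sector $\{j,k\}$ to sector $\{k,l\}$. Start from

$$
\mathcal Y_0=\{\lambda m_1+(1-\lambda)m_2:\ \tfrac13\le\lambda\le1-\tfrac\theta3\}
$$

and choose $k=2,3,1$ in turn, normalizing to $R=1$ after each move. The outcomes are:

| $k$ | Probability | Factor on $R$ | New $(\lambda_1,\lambda_2,\lambda_3)$ |
|---|---|---|---|
| 2 | $\ge\theta/3$ | $\ge\theta/(3\varepsilon)$ | $(0,\frac12,\frac12)+O(\varepsilon)$ |
| 3 | $\frac12+O(\varepsilon)$ | $1+O(\varepsilon)$ | $(\theta\varepsilon+O(\varepsilon^2),\,0,\,1+O(\varepsilon))$ |
| 1 | $\theta\varepsilon+O(\varepsilon^2)$ | $1+\theta+O(\varepsilon)$ | $(1,\theta,0)/(1+\theta)+O(\varepsilon)$ |

For small $\varepsilon$, these three moves return to the relative interior of $\mathcal Y_0$. Together they have probability at least $\theta^2\varepsilon/7$ and multiply $R$ by at least $\theta/(4\varepsilon)$. Each single factor lies in $(1-\theta/2,\,2/\varepsilon)$.

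Fix such an $\varepsilon\le\theta^4/400$. Let $\mathcal Y$ be a compact neighborhood, within $\{R=1\}$ and inside the open sectors, of all points visited by these moves.

### Step 2: The losses

Let $\tau>0$ be small and $\Lambda=\tau^{-2}$. For the moment take $\mu=\Lambda/L^2$, where $L$ and $h=\mu N$ both exceed a threshold $L_0$ that depends on $\tau$. Put $\varsigma=\frac12\sqrt{\tau L}$. Choose signs $s_n=\pm1$ with zero sum, taking one $s_n=0$ if $N$ is odd. For $w=(x,\zeta)\in\mathbb R^2\times\mathbb R^2$, define

$$
Q_n(x,\zeta)=\Phi^{1/L}(x+\zeta)+\tfrac\tau2\|x\|^2+\tfrac L2\|\zeta\|^2+s_n\varsigma\langle x,\zeta\rangle .
$$

Each loss is $(\tau/2)$-strongly convex with $4L$-Lipschitz gradient. The minimizer is $0$, and the algorithm commutes with positive scalings of its state.

Write the tilt as $(y,y')$, and let $b_i=\nabla\Phi^{1/L}(x_i+\zeta_i)$. An epoch reads

$$
x_{i+1}=x_i-\mu\big[b_i+\tau x_i-y+s_{n_i}\varsigma(\zeta_i-\zeta_0)\big],\tag{20}
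$$

$$
\zeta_{i+1}=\zeta_i-\mu\big[b_i+L\zeta_i-y'+s_{n_i}\varsigma(x_i-x_0)\big].\tag{21}
$$

Call a state *regular* if, after scaling to $R(y)=1$, we have $y\in\mathcal Y$, say in sector $\{j,k\}$, and

$$
\|x_0\|\le4/\varepsilon,\qquad|\langle m_j-m_k,x_0\rangle|\ge\varepsilon/4,\qquad\|y'\|\le\Lambda^2,\qquad\|L\zeta_0\|\le4\Lambda^2 .
$$

### Step 3: One epoch follows the ideal chain

Start from a regular state with $R(y)=1$. Let $z=z_{jk}$, and let $(y_+,y_+')$ be the next tilt. We claim that, with probability at least $\lambda_k-O(\sqrt\tau)$,

$$
\begin{gathered}x_N=z+O(\sqrt\tau),\qquad y_+=m_k-\theta y+O(\sqrt\tau),\\ \|y_+'\|\le(1-\tfrac\theta2)\Lambda^2,\qquad\|L\zeta_N\|\le2\Lambda^2.\end{gathered}\tag{22}
$$

*(a) The iterates approach $z$.* We have $b_i\in\partial\Phi(\hat x_i)$, where $\hat x_i=x_i+\zeta_i-b_i/L$ has norm at most $\|x_i+\zeta_i\|$. As long as $\|x_i-z\|\le\|x_0-z\|+1$, induction on (21) gives $b_i=O(1)$ and $L\zeta_i=O(\varsigma)$. Hence $\hat x_i=x_i+O(L^{-1/2})$, and the bracket in (20) is $b_i-y+O(\tau)$.

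On bounded sets,

$$
\Phi(x)-\langle y,x\rangle+\tfrac12=\tfrac12(\gamma(x)-1)^2+\sum_{i\in\{j,k\}}\lambda_i\big(\gamma(x)-\langle m_i,x\rangle\big)\ge c\|x-z\|^2,
$$

and the left side vanishes at $z$. The subgradient inequality then gives

$$
\|x_{i+1}-z\|^2\le(1-c\mu)\|x_i-z\|^2+C\mu\tau .
$$

So the assumed bound persists. For every permutation, we have $\|x_{i+1}-x_i\|=O(\mu)$, and $x_i=z+O(\sqrt\tau)$ for $i\ge N/2$.

*(b) The variable $L\zeta_N$ stays near $y'$.* Let $\varrho=1-\mu L$, and unroll (21) from a time $i_0$:

$$
L\zeta_N-y'=\varrho^{N-i_0}(L\zeta_{i_0}-y')-\mu L\sum_{i=i_0}^{N-1}\varrho^{N-1-i}\big[b_i+s_{n_i}\varsigma(x_i-x_0)\big].\tag{23}
$$

Take $i_0=0$. Replacing $x_i$ by $x_N$ costs $O(\varsigma/L)$, so

$$
\|L\zeta_N-y'\|\le C(1+|Y|),\qquad Y=\mu L\varsigma\sum_i\varrho^{N-1-i}s_{n_i}.
$$

Signs at distinct positions are negatively correlated, so $\mathbb EY^2\le\mu L\varsigma^2\le\Lambda$. Thus $\|L\zeta_N-y'\|\le\Lambda$ except with probability $O(1/\Lambda)$.

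*(c) The point $\hat x_N$ rarely lies on the kink of $\Phi$.* Let $d=m_j-m_k$, $\ell=\lfloor1/(2\mu L)\rfloor$ and $i_0=N-2\ell\ge N/2$. After time $i_0$, the variable $x$ moves by $O(1/L)$. By (23),

$$
L\langle d,\hat x_N\rangle=K-\langle d,x_{i_0}-x_0\rangle\,\mu L\varsigma\sum_{i\ge i_0}\varrho^{N-1-i}s_{n_i}+O(1),
$$

where $K$ depends only on the first $i_0$ indices. Since $\langle d,z\rangle=0$, regularity and (a) give $|\langle d,x_{i_0}-x_0\rangle|\ge c$.

Pair position $i$ with $i+\ell$ for $i_0\le i<i_0+\ell$. Each pair has opposite signs with probability $\frac12+O(1/N)$, and these events have covariances $O(1/N)$. By Chebyshev's inequality, at least $\ell/4$ pairs have opposite signs, except with probability $O(1/\ell)$.

Condition on everything except the order within those pairs. They contribute independent symmetric signs to $L\langle d,\hat x_N\rangle$, with coefficients of size at least $c\mu L\varsigma$, because $\frac12\le\varrho^\ell\le\exp(-1/4)$.

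Erdős's inequality [15] states that a sum of $n$ independent symmetric signs, with coefficients of size at least $A$, lies in a given open interval of length $2A$ with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$. Hence

$$
\mathbb P\big(\langle d,\hat x_N\rangle=0\big)\le\frac C{\sqrt\ell}\Big(1+\frac1{\mu L\varsigma}\Big)\le C\Big(\sqrt{\frac\Lambda L}+\frac1{\sqrt{\tau\Lambda}}\Big)=O(\sqrt\tau).
$$

*(d) The mean of $b_N$ is close to $y$.* Deleting the first update produces a point with the law of $w_{N-1}$. Each remaining update contracts by $1-\mu\tau/2$. Since $\|w_1-w_0\|=O(\mu\Lambda^2)$, for large $h$ we get

$$
\|\mathbb Ew_N-\mathbb Ew_{N-1}\|\le(1-\mu\tau/2)^{N-1}\|w_1-w_0\|\le\mu\tau .
$$

By (20), $\mathbb Eb_{N-1}=y+O(\tau)$. Also $\|b_N-b_{N-1}\|=O(\mu L\varsigma)=O(\tau)$ for large $L$. Hence $\mathbb Eb_N=y+O(\tau)$.

*(e) Proof of (22).* By (a), $b_N=\gamma(\hat x_N)\big(\vartheta m_k+(1-\vartheta)m_j\big)$, with $\vartheta\in[0,1]$ and $\gamma(\hat x_N)=1+O(\sqrt\tau)$. By (d), $\mathbb E\vartheta=\lambda_k+O(\sqrt\tau)$. By (c), $\vartheta\in\{0,1\}$ except with probability $O(\sqrt\tau)$.

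So, with probability at least $\lambda_k-O(\sqrt\tau)$, we have $\vartheta=1$ and the bound in (b) holds. By (6),

$$
y_+=b_N+\tau x_N-\theta y+O(1/h),\qquad y_+'=b_N+L\zeta_N-\theta y'+O(1/h).
$$

On that event $\|y_+'\|\le(1-\theta)\Lambda^2+2\Lambda$, and (22) follows for small $\tau$.

### Step 4: Divergence and rescaling

Along the three moves of Step 1, event (22) preserves regularity for small $\tau$. Indeed, $R(y_+)\in[1-\theta/2,\,2/\varepsilon]$, the new sector is $\{k,l\}$, $\|z_{jk}\|\le1/\varepsilon$, and $\langle m_k-m_l,z_{jk}\rangle>1$.

By continuity and compactness, we can fix $\tau$ so that the following holds. From a regular state with normalized tilt in $\mathcal Y_0$, three epochs lead to another such state and multiply $R$ by at least $\theta/(5\varepsilon)$, with probability at least $\theta^2\varepsilon/8$.

Observation 3 reaches such a state, for example one with $x_0=z_{13}$ and $\zeta_0=y'=0$. Regularity implies $\|x_0\|\ge cR(y)$. Therefore

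$$
\mathbb E\|w_0^{3t+1}-w^\star\|^2\ge\frac c{N!}\Big(\frac{\theta^4}{200\varepsilon}\Big)^t\ge\frac c{N!}\,2^t .
$$

It remains to match the given $\mu,\delta,\nu$. Let $L_1=4\max\{\Lambda,L_0/\theta\}$ and $L=L_1/(\mu\delta)\ge L_0$. Multiply the losses by $\chi=\Lambda\mu\delta^2/L_1^2$. The effective step-size is then $\mu\chi=\Lambda/L^2$, and

$$
4L\chi\le\delta,\qquad\frac{\chi\tau}2=\nu\,\frac{\Lambda\tau}{2L_1^2}\,\mu\delta\kappa,\qquad N\mu\chi=\frac\Lambda{L_1^2}\,(\mu\delta)^2N .
$$

For large $C_\theta$, the second quantity is at least $\nu$ and the third is at least $L_0$. $\blacksquare$

## Appendix H: Proof of Theorem 4

Let $c_1$ be the constant in Part 2 of Lemma 3, and suppose first that $\mu\delta\sqrt N\le c_1$. Condition on the past. From (11) and (12),

$$
\mathbb EJ(w_N)-J(w_0)\le h\big(-\tfrac72a^2+\tfrac98a\|e\|\big)\le h\big(-1.91a^2+0.2\|e\|^2\big).
$$

By (6), $\mathbb E\|e^{t+1}\|^2\le(21/8)^2a^2$. Since $p^{t+1}=\frac34p+\frac14(4u-e)$, convexity gives

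$$
\mathbb E\|p^{t+1}\|^2\le\tfrac34\|p\|^2+\tfrac12\|e\|^2+18a^2 .
$$

Introduce the energy function

$$
V_t=J(w_0^t)-J(w^\star)+\frac h4\|e^t\|^2+\frac h{100}\|p^t\|^2 .
$$

The total coefficient of $ha^2$ is at most $-1.91+1.73+0.18=0$. Hence

$$
\mathbb EV_{t+1}\le V_t-0.045\,h\|e\|^2-\frac h{400}\|p\|^2\le\Big(1-\frac{\min\{1,h\nu\}}{400}\Big)V_t .
$$

The last step applies $\|p\|^2\ge2\nu(J(w_0)-J(w^\star))$ to half of the term in $\|p\|^2$.

In the remaining case, $\mu\delta\kappa\le c$ and $\mu\delta\sqrt N>c_1$. Then $1/(h\nu)=\mu\delta\kappa/((\mu\delta)^2N)\le c/c_1^2$, so $\beta$ is small. By (15), $P_t+E_t$ contracts by $\frac34+C\sqrt\beta\le\frac45$. $\blacksquare$

## Appendix I: Proof of Theorem 5

Let $H_n$ and $H$ be the Hessians of $Q_n$ and $J$. Put $K_n=H_n-H$, $M=I-\mu H$ and $P=H+I/h$, and write $\|z\|_P^2=\langle z,Pz\rangle$. We have $\|K_n\|\le\delta$ and $\frac1N\sum_nK_n^2\preceq\delta H$.

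*Deviation from gradient descent.* Condition on the past. Let $\bar w_i$ be gradient descent on $G$ from $w_0$. Then $\bar w_i-w_0=-H^{-1}(I-M^i)g$, so $\|\bar w_i-w_0\|_H^2\le2\|g\|_{P^{-1}}^2$.

The deviation $\Delta_i=w_i-\bar w_i$ obeys

$$
\Delta_{i+1}=M\Delta_i-\mu\xi_i,\qquad\xi_i=K_{n_i}(w_i-w_0).
$$

Let $D^2=\max_{i\le N}\mathbb E\|\Delta_i\|_P^2$ and $S=\max_i\|\xi_i\|_{\rm r}$. The second version of Lemma 1 gives $S\le\sqrt\delta(\sqrt2\|g\|_{P^{-1}}+D)+2\mu\delta S$. Hence $S\le2\sqrt\delta(\|g\|_{P^{-1}}+D)$.

Let $U$ be symmetric and commute with $H$, and put $\Delta_i'=w_i'-\bar w_i$. By independence, $\mathbb E\langle K_{n_i}(w_i'-w_0),U\Delta_i'\rangle=0$. Therefore

$$
|\mathbb E\langle\xi_i,U\Delta_i\rangle|=\big|\mathbb E\langle w_i-w_i',\,U\xi_i+K_{n_i}U\Delta_i'\rangle\big|\le2\mu S\|U\|(S+\sqrt\delta D).
$$

Fix $k\le N$ and telescope $\mathbb E\|M^{k-i}\Delta_i\|_P^2$ over $i$, using this bound with $U=PM^{2(k-i)-1}$. Maximizing over $k$ gives

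$$
D^2\le C\mu^2\delta\,(\|g\|_{P^{-1}}+D)^2\sum_{j<N}\|PM^{2j}\| .
$$

Since $\|HM^{2j}\|\le\min\{\delta,1/(\mu j)\}$, the sum is at most $C(\ln N)/\mu$. For small $c$ we conclude that

$$
D^2\le C\mu\delta\ln N\,\|g\|_{P^{-1}}^2.\tag{24}
$$

*Energy function.* Work along an eigenvector of $H$ with eigenvalue $\lambda$. Let $A=(1-\mu\lambda)^N$, $B=(1-A)/(h\lambda)$, and $z=(\lambda+1/h)\Delta_N$. By (6),

$$
p_+=Ap-(1-A)e+\lambda\Delta_N,\qquad e_+=(B-A)(p+e)-z .
$$

Since $1-A\ge h\lambda/(1+h\lambda)$, we have $|\lambda\Delta_N|\le(1-A)|z|$.

Put $\tau=-\ln A$, and compare the sum $B=\frac1N\sum_{i<N}(1-\mu\lambda)^i$ with an integral. For $\mu\delta\le1/40$ this gives

$$
0\le B-A\le\int_0^1\tau s\exp(-\tau s)\,ds+\frac{\mu\lambda}{1-\mu\lambda}\le0.4 .
$$

Let $W=p^2/(1-A)+2e^2$. When $z=0$, we have $p_+^2\le Ap^2+(1-A)e^2$ and $2e_+^2\le0.64(p^2+e^2)$, so $W_+\le W-0.36(p^2+e^2)$. For general $z$, Young's inequality gives

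$$
W_+\le W-\tfrac14(p^2+e^2)+Cz^2 .
$$

Let $V_t$ be the sum of $W/(\lambda+1/h)$ over an orthonormal eigenbasis. By (24) and $g=p+e$,

$$
\mathbb EV_{t+1}\le V_t-\tfrac18\big(\|p\|_{P^{-1}}^2+\|e\|_{P^{-1}}^2\big)\le\Big(1-\frac{\min\{1,h\nu\}}{16}\Big)V_t .
$$

The last step uses $1-A\ge\frac12\min\{1,h\nu\}$. Finally, $1-A\le\min\{1,h\lambda\}$ implies $V_t\ge J(w_0^t)-J(w^\star)\ge\frac\nu2\|w_0^t-w^\star\|^2$. $\blacksquare$
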